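# EXACT COMPLEXITY EXPONENTS OF NONMONOTONE CURVILINEAR STABILIZATION TECHNIQUES IN UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the worst case behavior of the nonmonotone curvilinear algorithm of Lucidi, Rochetich, and Roma. We assume that the objective function is bounded below with a bounded and Lipschitz continuous Hessian, that the Newton-type direction is gradient related, and that the negative curvature direction is a leftmost eigenvector. With the scaling of this eigenvector used in their implementation, reaching a gradient norm below $\varepsilon$ takes $\Theta(\varepsilon^{-3})$ iterations in the worst case. If the algorithm is left running, the worst case numbers of iterates with gradient norm at least $\varepsilon$, and with a Hessian eigenvalue at most $-\varepsilon$, are $\Theta(\varepsilon^{-q})$ and $\Theta(\varepsilon^{-p})$. We compute $p$ and $q$ exactly and show that they grow exponentially with the memory $M$ of the linesearch. For the published value $M=20$ we obtain $q\approx112$ and $p\approx168$. The lower bounds are attained by functions of at most two variables, depending on $\varepsilon$. A different scaling gives $q=2$ and $p=3$ for every $M$.

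**Key words.** unconstrained optimization, negative curvature direction, curvilinear linesearch, nonmonotone stabilization, worst case complexity

**AMS subject classifications.** 90C30, 90C60, 65K05

**1. Introduction.** We consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ has gradient $g(x)$ and continuous Hessian $H(x)$. We measure negative curvature by $\nu(x)=\max\{0,-\lambda_{\min}(H(x))\}$.

The curvilinear methods of McCormick [14] and of Moré and Sorensen [15] take steps

$$x_{k+1}=x_k+\alpha_k^2s_k+\alpha_kd_k,$$

where $s_k$ is a Newton-type direction and $d_k$ is a direction of negative curvature. In [7] these steps were combined with the nonmonotone techniques of [11, 12], which compare a trial point with the largest of the last $M+1$ recorded function values. Lucidi, Rochetich, and Roma [13] extended the resulting Algorithm NMC to large problems. They proved that *every* limit point satisfies the second order necessary conditions, so that $g(x_k)\to0$ and $\nu(x_k)\to0$ along the whole sequence. Their implementation uses $M=20$ and, following [15], a direction $d_k$ whose length is proportional to the square root of the detected negative curvature.

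Their theorem says that only finitely many iterates violate a given tolerance $\varepsilon$. We ask how far this statement can be strengthened, namely, how many such iterates there can be.

Each ingredient of the algorithm is well behaved when it is used alone. A nonmonotone linesearch along gradient related directions finds a gradient of norm below $\varepsilon$ in $O(\varepsilon^{-2})$ iterations [4], which is the sharp order for steepest descent [1, 3]. The estimates of Dai [6] imply the same order for the total number of iterates with larger gradient, and bounds on this number for other nonmonotone rules are given in [9]. In these results the memory affects only the constants. Monotone methods using negative curvature reach $\nu(x_k)<\varepsilon$ in $O(\varepsilon^{-3})$ iterations [2, 5, 16], and this order is sharp for the methods of [2]. It is observed in [10] that coupling first and second order steps can weaken the available upper bounds. We are not aware of sharp bounds for the curvilinear search, or of a linesearch whose complexity exponent is known to depend on its memory.

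We show that the combination behaves quite differently. With the square root scaling, a full step of length $\rho$ along $d_k$ is only required to end about $\rho^4$ below the reference value, whereas the Taylor remainder has order $\rho^3$. A step may therefore climb from depth $D$ below the reference value to depth $D^{4/3}$. Repeated climbs bring the iterates superlinearly close to that value, which then hardly decreases. Moreover, a full step can raise the negative curvature from $\nu$ to $\nu^{1/2}$, so the iterates can also leave a nearly stationary point superlinearly. The worst case divides the memory between these two phases.

In section 2 we recall the algorithm and state matching upper and lower bounds. We treat a family of scalings, which includes the one of [13] and the choice $\|d_k\|\approx\nu(x_k)$ used in the monotone linesearch of Royer and Wright [16]. The latter removes the dependence of the exponents on $M$. In section 3 we build functions on which the algorithm repeats a prescribed cycle. The idea of fixing the iterates first and interpolating afterward is that of Cartis, Gould, and Toint [1, 2, 3]. In section 4 we choose the worst cycles. The upper bounds are proved in the appendix, where one step is a quantitative form of the backward induction of [11, 13].

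**2. The algorithm and its complexity.** Algorithm NMC keeps a list of *recorded* points $z_0=x_0,z_1,\dots$, with values $f_j=f(z_j)$ and reference values

$$f_j^R=\max\{f_i:\ \max(0,j-M)\le i\le j\}.$$

The following is an equivalent description of the scheme in [13]. The index $j$ always refers to the last recorded point.

**ALGORITHM NMC.**

*Data:* $x_0$, $\Delta=\Delta_0\ge0$, $\delta,\sigma\in(0,1)$, $\gamma\in(0,\frac12)$, and integers $N\ge1$, $M\ge0$. For $k=0,1,\dots$ perform the following steps.

*Step 1: Stopping test.* Stop if $g(x_k)=0$ and $\nu(x_k)=0$. Otherwise compute $s_k$ and $d_k$.

*Step 2: Control.* This step is performed if $x_k$ is not recorded and either $\|s_k\|+\|d_k\|>\Delta$ or $N$ automatic steps have been taken since $z_j$. If $f(x_k)<f^R_j$, record $x_k$. Otherwise return to $z_j$ and to its directions, and go to Step 4.

*Step 3: Automatic step.* If $\|s_k\|+\|d_k\|\le\Delta$, set $x_{k+1}=x_k+s_k+d_k$, replace $\Delta$ by $\delta\Delta$, and start the next iteration.

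*Step 4: Linesearch.* Let $Q_k=-g(x_k)^Ts_k-\frac12d_k^TH(x_k)d_k$, and let $\alpha_k$ be the largest $\alpha\in\{1,\sigma,\sigma^2,\dots\}$ such that

$$f(x_k+\alpha^2s_k+\alpha d_k)\le f_j^R-\gamma\alpha^2Q_k. \tag{2.1}$$

Set $x_{k+1}=x_k+\alpha_k^2s_k+\alpha_kd_k$ and record this point.

The choice $M=0$, $\Delta_0=0$ gives the monotone method. We fix $\theta\in[\frac12,1]$ and $0<\kappa_1\le1\le\kappa_2$, and we use the following conditions.

**CONDITION A.** $g(x_k)^Ts_k\le-\kappa_1\|g(x_k)\|^2$ and $\|s_k\|\le\kappa_2\|g(x_k)\|$.

**CONDITION B.** $d_k=\rho_kv_k$, where $v_k$ is a unit eigenvector for $\lambda_{\min}(H(x_k))$ with $g(x_k)^Tv_k\le0$, and

$$\rho_k=\nu(x_k)^\theta\min\{1,1/\|g(x_k)\|\}.$$

**CONDITION C.** $s_k=-g(x_k)$ whenever no solution of $H(x_k)s=-g(x_k)$ is a descent direction.

The scaling (4.2) of [13] corresponds to $\theta=\frac12$. Condition C reflects the safeguard adopted there and is needed only for the lower bounds.

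Let $\mathcal F(\Lambda)$ be the class of problems $(f,x_0)$, in any dimension, such that the level set $\{x:f(x)\le f(x_0)\}$ is compact and, for all $x,x'$,

$$\|H(x)\|\le\Lambda,\qquad \|H(x)-H(x')\|\le\Lambda\|x-x'\|,\qquad f(x_0)-\inf f\le\Lambda .$$

On this class Conditions A and B imply Conditions 1–3 of [13], so the convergence theorem of that paper holds for every $\theta$ considered here.

With $x_k$ denoting the point at the start of iteration $k$, we define

$$T(\varepsilon)=\min\{k:\|g(x_k)\|<\varepsilon\},$$

$$K_g(\varepsilon)=\#\{k:\|g(x_k)\|\ge\varepsilon\},\qquad K_H(\varepsilon)=\#\{k:\nu(x_k)\ge\varepsilon\}.$$

We set

$$m=2+\frac1\theta\in[3,4],\qquad \omega=\frac m3,\qquad \tau=\frac6{1+2\theta}=6-\frac{12}m\in[2,3],$$

and, with $a$ ranging over the integers $0,\dots,M$,

$$p=\max_a\min\{m\theta^{-a},\,3\omega^{M-a}\},\qquad q=\max\Big\{\tau,\ \max_a\min\{\tfrac m2\theta^{-a},\,2\omega^{M-a}\}\Big\}. \tag{2.2}$$

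By *the parameters* we mean $\Delta_0,\delta,\sigma,\gamma,N,M,\theta,\kappa_1,\kappa_2$. The next theorem is proved in the appendix.

**THEOREM 2.1.** *Assume Conditions A and B. There is a constant $C$, depending only on $\Lambda$ and on the parameters, such that for every problem in $\mathcal F(\Lambda)$ and every $\varepsilon\in(0,1]$,*

$$T(\varepsilon)\le C\varepsilon^{-\tau},\qquad K_H(\varepsilon)\le C\varepsilon^{-p},\qquad K_g(\varepsilon)\le C\varepsilon^{-q}.$$

Our main result, proved in section 4, gives the corresponding lower bounds.

**THEOREM 2.2.** *Assume Conditions A, B, and C. There are positive constants $\Lambda,C',\varepsilon_0$, depending only on the parameters, such that for every $\varepsilon\in(0,\varepsilon_0]$ each of the following statements holds for some problem in $\mathcal F(\Lambda)$ with $n\le2$:*

(a) $T(\varepsilon)\ge C'\varepsilon^{-\tau}$;

(b) $K_H(\varepsilon)\ge C'\varepsilon^{-p}$;

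(c) $K_g(\varepsilon)\ge C'\varepsilon^{-q}$, *provided that $\theta=\frac12$ or $\theta=1$;*

(d) $K_g(\varepsilon)\ge C'\varepsilon^{-q/2}$ *and the level set has diameter at most $\Lambda$, provided that $\theta=\frac12$ and $M\ge3$.*

For $\theta=\frac12$ we have $\tau=3$. Thus, even in the monotone case, the negative curvature direction makes the worst case slower than that of steepest descent. Balancing $2^a$ against $(4/3)^{M-a}$ in (2.2) shows that $p$ and $q$ lie within constant factors of $\lambda^M$, where

$$\lambda=\exp\frac{\ln2\,\ln(4/3)}{\ln(8/3)}\approx1.225 .$$

By part (d), the exponential growth persists on level sets of fixed size. Some values are reported in Table 2.1.

TABLE 2.1. *The exponents for $\theta=\frac12$, rounded to two decimals.*

| $M$ | 0 | 1 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $q$ | 3 | 3 | 3.56 | 4.74 | 14.98 | 112.25 |
| $p$ | 3 | 4 | 5.33 | 8 | 22.47 | 168.37 |

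For $\theta=1$ we have $\tau=q=2$ and $p=3$ for all $M$. For every $\theta\in[\frac12,1)$, the choice $a=\lfloor M/2\rfloor$ shows that $p$ grows exponentially with $M$.

*Remark* 2.1. A run that is stopped at the first small gradient has length $T(\varepsilon)$, whose exponent does not depend on $M$. The exponents $p$ and $q$ concern the whole sequence. In particular, $q$ governs the expected gradient norm at a randomly selected iterate, a criterion of the kind used in [8]; see Corollary 4.1.

*Remark* 2.2. For large problems, [13] replaces the eigenvector by a Lanczos approximation. Let $\theta=\frac12$, and suppose that in Condition B the vector $v_k$ is any unit nonascent vector and $\nu(x_k)$ is replaced by $\max\{0,-v_k^TH(x_k)v_k\}$. We show at the end of the appendix that then $T(\varepsilon)\le C\varepsilon^{-3}$ and $K_g(\varepsilon)\le C\varepsilon^{-3(4/3)^M}$.

In the examples for (a)–(c), the Lanczos method started from the gradient gives the exact eigenvector after $n\le2$ steps. In those with $n=2$, every vector has relative residual at least $1-o(1)$ in the Newton equation, so a relative residual test with a fixed tolerance below one cannot stop the process earlier.

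**3. Construction of the test functions.** We write $u\lesssim v$ if $u\le Cv$ for a constant depending only on the parameters, and $u\asymp v$ if also $v\lesssim u$. In this section and in the next one, $\varepsilon$ is sufficiently small.

Fix a nondecreasing $C^\infty$ function $S:[0,1]\to[0,1]$ which equals $0$ near $0$, equals $1$ near $1$, and satisfies $S'\le2$. Consider finitely many nodes $\xi_0<\xi_1<\cdots$ with gaps $h_k=\xi_{k+1}-\xi_k\le1$, and let $\hat h_k$ be the smallest gap adjacent to $\xi_k$. The *staircase* through values $\varphi_k$ is the function equal to

$$\varphi_k+(\varphi_{k+1}-\varphi_k)\,S\big((\xi-\xi_k)/h_k\big)$$

on $[\xi_k,\xi_{k+1}]$ and constant beyond the first and last nodes.

**LEMMA 3.1.** *Let $\zeta\in(0,\frac12)$, and let the numbers $\varphi_k,\varphi_k',\varphi_k''$ satisfy*

$$|\varphi_{k+1}-\varphi_k|\le Ah_k^3,\qquad|\varphi'_k|\le A\hat h_k^2,\qquad|\varphi''_k|\le A\hat h_k .$$

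*There is a $C^\infty$ function $\varphi$ with these values and derivatives at the nodes, such that $|\varphi''|$ and $|\varphi'''|$ are bounded by an absolute constant times $A/\zeta^2$. It differs from the staircase only on the disjoint intervals $|\xi-\xi_k|\le\zeta\hat h_k$, and there by at most $\zeta(|\varphi_k'|\hat h_k+|\varphi_k''|\hat h_k^2)$.*

*Proof.* Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to $1$ near $0$. With $w_k=\zeta\hat h_k$, add to the staircase the corrections

$$\chi\big((\xi-\xi_k)/w_k\big)\Big[\varphi_k'(\xi-\xi_k)+\tfrac12\varphi_k''(\xi-\xi_k)^2\Big].$$

The staircase is constant near each node, so the data are matched. For $i=2,3$, the $i$th derivative of the staircase is $O(Ah_k^{3-i})$, and that of a correction is $O(|\varphi'_k|w_k^{1-i}+|\varphi''_k|w_k^{2-i})$. The stated bounds follow. ∎

From now on $\zeta=\gamma\sigma^2(1-\sigma)^2/24$. A *cycle* consists of a number $b\ge0$ and, for each position $l=0,\dots,M$, of a slope $\beta_l>0$, a curvature $\nu_l>0$, and a step size $\alpha_l\in\{1,\sigma,\sigma^2,\dots\}$. These data depend on $\varepsilon$, and $b,\beta_l,\nu_l$ tend to zero with $\varepsilon$. We set

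$$\rho_l=\nu_l^\theta,\qquad r_l=\alpha_l\rho_l,\qquad c_l=\alpha_l^2\big(b^2+\beta_l^2+\tfrac12\rho_l^m\big),$$

and we note that $\rho_l^m=\nu_l\rho_l^2$. Reading the index $-1$ as $M$, we require for all $l$ that

$$\nu_l\lesssim\min\{r_{l-1},r_l\},\qquad\beta_l\lesssim\min\{r_{l-1},r_l\}^2,\qquad c_{l-1}+c_l\lesssim r_l^3, \tag{3.1}$$

$$\beta_M\le\beta_l,\qquad\nu_M\le\nu_l,\qquad c_M\le c_l. \tag{3.2}$$

Step $l$ is called *full* if $\alpha_l=1$. It is called *short with curvature $\bar\nu$* if $\nu_l=\bar\nu$ and $\alpha_l$ is the largest power of $\sigma$ not exceeding $\bar\nu^{1-\theta}$. In that case $\sigma\bar\nu<r_l\le\bar\nu$.

**LEMMA 3.2.** *Assume Conditions B and C. Let a cycle satisfy* (3.1), (3.2), *and one of the following assumptions:*

(i) *$b=0$ and all the steps are full;*

(ii) *all the steps are short with the same curvature $\bar\nu$, $\beta_l=\bar\nu^3$ for all $l$, and $b^2\le\frac12\zeta\gamma\bar\nu^{1+2\theta}$;*

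(iii) *$b=0$, one step $a<M$ is short with curvature $\bar\nu$, the others are full with $\rho_l\le\bar\nu$ and $c_l=o(\bar\nu^3)$, and $\beta_l\le\bar\nu^3$ for all $l$.*

*Then there are an integer $J\lesssim1/\rho_M$ and a problem in $\mathcal F(\Lambda)$, with $\Lambda\lesssim1$, on which*

$$\|g(x_k)\|^2=\beta_l^2+b^2,\qquad\nu(x_k)=\nu_l$$

*for $k=J+i(M+1)+l$, $0\le i<\lfloor1/c_M\rfloor$, $0\le l\le M$. For $k<J$ the same relations hold with $l=M$. The dimension is $1$ if $b=0$ and $2$ otherwise.*

*Proof.* We first prescribe the iterates, then define $f$, and finally verify that the algorithm produces these iterates.

*The iterates.* Let $e=\gamma c_M$ and $h_*=(\beta_M^2+b^2)^{1/2}+\rho_M$. Let $J$ be the least nonnegative integer with $\Delta_0\delta^J<h_*$. Then $Jh_*\le\Delta_0/(1-\delta)$.

The indices $k<J$ form an initial phase, in which we use $\beta_M$, $\nu_M$, and unit step size. The index $k=J+i(M+1)+l$ belongs to the $i$th repetition of the cycle and uses the data of position $l$. The last index is $k_*=J+\lfloor1/c_M\rfloor(M+1)$. Starting from the origin, define $x_k=(\xi_k,y_k)$ by

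$$\xi_{k+1}=\xi_k+\alpha^2\beta+\alpha\rho,\qquad y_{k+1}=y_k+\alpha^2b, \tag{3.3}$$

with the data assigned to $k$.

We prescribe function values $F_k$ as follows. For $k<J$ they decrease strictly and lie in $(0,\zeta e]$. In the $i$th repetition they are

$$-ie\quad\text{at position }0,\qquad -ie-\gamma c_{l-1}\quad\text{at position }l\ge1 .$$

Thus step $l$ always ends at the value $-ie-\gamma c_l$, also for $l=M$.

*The function.* Apply Lemma 3.1 with $\varphi_k=F_k+by_k$, $\varphi_k'=-\beta$, and $\varphi_k''=-\nu$. A gap with the data of position $l$ has length at least $r_l$, and $\alpha_l^2b^2\le c_l$. Hence (3.1) gives the hypotheses of that lemma with $A\lesssim1$. In the initial phase we also use $e+b^2\lesssim\rho_M^3$.

Fix a smooth convex function $W$ with bounded second and third derivatives, such that $W(t)=0$ for $t\le0$ and $W(t)\ge t-1$ for all $t$. Set

$$f(\xi,y)=\varphi(\xi)-by+W(-\xi-1)+W(\xi-\xi_{k_*}-1)+W(-y-1)+W(y-y_{k_*}-1), \tag{3.4}$$

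omitting the variable $y$ when $b=0$. If $b>0$ we are in case (ii), and $by_{k_*}\le Jb^2+M+1\lesssim1$. In all cases $|F_k|\lesssim1$, so $|\varphi|\lesssim1$. Therefore $f$ is coercive, and the problem belongs to $\mathcal F(\Lambda)$ with $\Lambda\lesssim1$.

At $x_k$ we have $f=F_k$, $g=-(\beta,b)$, and $H=\operatorname{diag}(-\nu,0)$, with the second components omitted if $b=0$. In one variable the Newton direction is an ascent direction. In two variables the Newton equation has no solution. Since $\|g\|\le1$, Conditions B and C give $s_k=(\beta,b)$ and $d_k=(\rho,0)$. Thus (3.3) is the curvilinear step, and $\alpha_l^2Q_k=c_l$ for $k\ge J$.

*Acceptance of the prescribed steps.* The first $J$ steps are automatic. All the controls up to $x_J$ succeed, because the values decrease strictly. From then on, (3.2) gives $\|s_k\|+\|d_k\|\ge h_*>\Delta$. Hence $x_J$ and all the later points are recorded, and every iteration performs the linesearch.

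During the $i$th repetition, the last $M+1$ recorded values include $-ie$. Those belonging to the preceding repetition do not exceed $-ie$, because $c_l\ge c_M$. Allowing for the initial phase, we obtain

$$-ie\le f_j^R\le-ie+\zeta e. \tag{3.5}$$

It follows that $\alpha_l$ satisfies (2.1). This completes the proof in case (i).

*Rejection of longer steps.* Let iteration $k$ be a short step at position $l$ of the $i$th repetition, and consider a trial value $\alpha=X\alpha_l\le1$ with $X\ge1/\sigma$. Put $D=\gamma c_l$. Then $D\ge e$, $D\ge\frac12\gamma\sigma^2\bar\nu^3$, and $\gamma\alpha^2Q_k=DX^2$. The trial abscissa is $\xi=\xi_k+X'h_k$, where

$$X\le X'=X\,\frac{\alpha\beta_l+\rho_l}{\alpha_l\beta_l+\rho_l}\le(1+\bar\nu^2)X .$$

Let $\Phi$ be the staircase through the values $F_k$. We claim that

$$\Phi(\xi)\ge-ie-D(2X-1)-o(1)DX, \tag{3.6}$$

uniformly in $k$ and $X$. In case (ii), $\Phi(\xi_{k+1})=-ie-D$, all the subsequent gaps equal $h_k$, and the values fall by at most $D$ per gap. Thus $\Phi'\ge-2D/h_k$ there, which gives (3.6). In case (iii), $\Phi\ge-i'e-D$ throughout the $i'$th repetition. Each repetition has length at least $h_k$, so only indices $i'\le i+X'+1$ matter. Since $e=o(D)$, (3.6) follows again.

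To the right of $\xi_k$, the staircase of the numbers $\varphi_{k'}$ is at least $\Phi+by_k$, because the ordinates are nondecreasing. The gaps there are at most $2\bar\nu$, the curvatures at most $\bar\nu$, and the slopes at most $\bar\nu^3$. So the corrections of Lemma 3.1 have modulus at most $5\zeta\bar\nu^3\le10\zeta D/(\gamma\sigma^2)$. The movement in $y$ lowers $f$ by at most $\alpha^2b^2\le\zeta DX^2$.

Combining these estimates with (3.5) and (3.6), we find that the left-hand side of (2.1) exceeds its right-hand side by at least

$$D(X-1)^2-\Big(\frac{10\zeta}{\gamma\sigma^2}+2\zeta+o(1)\Big)DX^2\ \ge\ \Big(\frac{(1-\sigma)^2}2-o(1)\Big)DX^2>0 .$$

Hence every trial value larger than $\alpha_l$ is rejected. ∎

**4. Worst case examples.** In this section we prove the four parts of Theorem 2.2.

*Proof of part* (a). Take the cycle of case (ii) with $b=\varepsilon$, and define $\bar\nu$ by $\frac12\zeta\gamma\bar\nu^{1+2\theta}=\varepsilon^2$. Then $r_l\asymp\bar\nu$ and $c_l\asymp\bar\nu^3\asymp\varepsilon^\tau$, so (3.1) and (3.2) hold. All the iterates described in Lemma 3.2 have gradient norm at least $\varepsilon$. Therefore $T(\varepsilon)\gtrsim\varepsilon^{-\tau}$. ∎

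*Proof of part* (b). If $M=0$ or $\theta=1$, then $p=3$, and it suffices to use case (ii) with $b=0$ and $\bar\nu=\varepsilon$.

Otherwise the choice $a=0$ in (2.2) shows that $p\ge m>3$. Let $a$ attain the maximum defining $p$. Then $a<M$ and

$$p\le m\theta^{-a},\qquad p\le3\omega^{M-a}. \tag{4.1}$$

Put $\eta=\varepsilon^{p/m}\le\varepsilon$, $b=0$, and $\beta_l=\eta^m$. Let step $a$ be short with curvature $\varepsilon$. Let the other steps be full, with $\nu_l=\rho_l^{1/\theta}$ and

$$\rho_l=\max\{\eta,\ \varepsilon^{\theta^{-(a-1-l)}}\}\quad(l<a),\qquad\rho_l=\max\{\eta,\ \varepsilon^{\omega^{l-a-1}}\}\quad(l>a).$$

The second inequality in (4.1) gives $\rho_M=\eta$. We have $r_a\asymp\varepsilon$, $c_a\asymp\varepsilon^3$, and $c_l\asymp\rho_l^m=o(\varepsilon^3)$ for $l\ne a$. Thus (3.2) and assumption (iii) hold.

We now verify (3.1). The first inequality in (4.1) gives $\nu_0\le\max\{\eta,\varepsilon^{\theta^{-a}}\}=\eta=r_M$. For $1\le l\le a$ we have $\nu_l\le\max\{\eta,\varepsilon^{\theta^{-(a-l)}}\}=r_{l-1}$, and for $l>a$ we have $\nu_l\le r_l\lesssim r_{l-1}$. Moreover $\nu_l\lesssim r_l$ for all $l$. The condition on $\beta_l$ holds because every $r_l\gtrsim\eta$.

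Clearly $c_l\lesssim r_l^3$. For $l\le a$ we have $r_{l-1}\lesssim r_l$, and hence $c_{l-1}\lesssim r_l^3$. Next, $c_a\asymp\varepsilon^3=r_{a+1}^3$. Finally, for $l>a+1$, the identity $m=3\omega$ gives $\rho_{l-1}^m\le\rho_l^3$.

Lemma 3.2 now yields $\lfloor1/c_M\rfloor\asymp\varepsilon^{-p}$ repetitions, each containing an iterate with $\nu(x_k)=\varepsilon$. ∎

*Proof of part* (c). If $q=\tau$, the assertion follows from part (a), because $K_g\ge T$. This covers $\theta=1$, and also $\theta=\frac12$ with $M\le2$.

Let $\theta=\frac12$ and $M\ge3$. Then $m=4$, $\omega=\frac43$, and $q>3$. An index $a$ attaining $q$ satisfies $1\le a<M$ and

$$q\le2^{a+1},\qquad q\le2\omega^{M-a}. \tag{4.2}$$

Put $\eta=\varepsilon^{q/4}$ and $b=0$. Let all the steps be full, with $\nu_l=\rho_l^2$ and

$$\rho_l=\max\{\eta,\ \varepsilon^{2^{a-l-2}}\}\quad(l<a),\qquad\rho_l=\max\{\eta,\ \varepsilon^{\omega^{l-a}/2}\}\quad(l\ge a).$$

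Set $\beta_a=\varepsilon$, and $\beta_l=\eta^4$ for $l\ne a$.

The numbers $\rho_l$ are nondecreasing up to $\rho_{a-1}=\rho_a=\varepsilon^{1/2}$ and nonincreasing afterward. By (4.2), $\rho_M=\eta$ and $\nu_0\le\eta$. The definitions give

$$\rho_l^2\le\rho_{l-1},\qquad\rho_{l-1}^4\le\rho_l^3\qquad(1\le l\le M).$$

Furthermore, $c_l\asymp\rho_l^4$ for all $l$, and $\beta_a=\rho_{a-1}^2=\rho_a^2$. Hence (3.1) and (3.2) hold. Case (i) of Lemma 3.2 gives $\lfloor1/c_M\rfloor\asymp\varepsilon^{-q}$ repetitions, each containing an iterate with gradient norm $\varepsilon$. ∎

*Proof of part* (d). We close the preceding example into a loop, and we let a second variable provide the decrease. Keep the numbers $\beta_l,\nu_l,\rho_l,c_l$ of part (c), and then set $b=c_M^{1/2}\asymp\eta^2$. With this $b$, define $J$ and the abscissas $\xi_k$ as in the proof of Lemma 3.2, but stop at $k_*=J+M+1+a$. The last node has position $a$, and the node $k_*-M$ has position $a+1$. Put

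$$\tilde\rho=\xi_{k_*}-\xi_{k_*-M}-\varepsilon\asymp\varepsilon^{1/2},$$

and replace $c_a$ by $\max\{c_a,\ \varepsilon^2+\frac12\tilde\rho^4\}\asymp\varepsilon^2$.

Prescribe $\varphi_k=0$ in the initial phase and at position $0$, and $\varphi_k=-c_{l-1}$ at position $l\ge1$. Prescribe the derivatives as before, except that $\varphi'_{k_*}=\varepsilon$ and $\varphi''_{k_*}=-\tilde\rho^2$. The estimates of part (c) show that Lemma 3.1 applies with $A\lesssim1$. Define $f$ by (3.4), with $y_{k_*}$ replaced by $1$. Since $Jh_*\lesssim1$, we have $\xi_{k_*}\lesssim1$, so the level set has diameter $\lesssim1$.

As before, $s_k=-g(x_k)$ and exactly the first $J$ steps are automatic. A unit step from the abscissa $\xi_{k_*}$ leads to $\xi_{k_*}-\varepsilon-\tilde\rho=\xi_{k_*-M}$. Thus unit steps produce a periodic sequence of abscissas, while $y$ increases by $b$ at each iteration.

At position $l$, the reference value is at least the value of the latest iterate of position $0$. The unit step ends below this value by $c_l+(l+1)b^2$ if $l<M$, and by $(M+1)b^2\ge c_M+b^2$ if $l=M$. Both amounts are at least $Q_k$, so the step is accepted. This continues for at least $\lfloor1/b\rfloor\asymp\varepsilon^{-q/2}$ iterations, and $J\lesssim1/\eta=o(1/b)$. After the initial phase, one iterate in every $M+1$ has gradient norm at least $\varepsilon$. ∎

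**COROLLARY 4.1.** *Assume Conditions A, B, and C, let $\theta\in\{\frac12,1\}$, and let $\Lambda$ be sufficiently large. As $\bar k\to\infty$, the supremum of*

$$\frac1{\bar k}\sum_{k<\bar k}\|g(x_k)\|$$

*over the problems in $\mathcal F(\Lambda)$ with at least $\bar k$ iterates has exact order $\bar k^{-1/q}$.*

*Proof.* The gradients are uniformly bounded (see the appendix). By Theorem 2.1, the sum is therefore at most $\int_0^\infty\min\{\bar k,K_g(\varepsilon)\}\,d\varepsilon=O(\bar k^{1-1/q})$.

Conversely, in the examples for part (c) choose $\varepsilon\asymp\bar k^{-1/q}$ so that at least $\bar k$ iterates are prescribed. By (3.1), $J\lesssim1/\rho_M\lesssim c_M^{-1/3}=o(\bar k)$. After the initial phase, at least one iterate in every $M+1$ has gradient norm at least $\varepsilon$. ∎

**5. Conclusions.** For functions with bounded and Lipschitz continuous Hessian, and under Conditions A–C, we have found the sharp quantitative form of the convergence theorem of [13]. With the square root scaling, the first small gradient can require order $\varepsilon^{-3}$ iterations, and the exponents governing the whole sequence grow exponentially with the memory. Both effects disappear if the length of $d_k$ is proportional to the negative curvature. This change preserves the convergence theory of [13] and has no effect where the Hessian is positive semidefinite.

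These are worst case statements, and they do not contradict the good numerical results reported in [13]. Our test functions depend on $\varepsilon$, and their fourth derivatives are not uniformly bounded. We leave open the exact exponents for level sets of fixed diameter, for functions with Lipschitz continuous third derivatives, and for $K_g$ when the eigenvectors are inexact or $\frac12<\theta<1$.

**Appendix.** Here we prove Theorem 2.1 and the bounds of Remark 2.2. The constants hidden in $\lesssim$ may now depend also on $\Lambda$.

Since $f_{j+1}\le f_j^R$, the reference values are nonincreasing and $f_j\le f_0$. Hence $\|g(z_j)\|^2\le2\Lambda(f_j-\inf f)\le2\Lambda^2$. Every other iterate lies within $N\Delta_0$ of a recorded point. Thus gradients and directions are uniformly bounded, and at every iterate

$$\rho\asymp\nu^\theta\gtrsim\nu,\qquad Q\asymp\|g\|^2+\nu\rho^2\gtrsim\rho^m .$$

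We write $G_j=\|g(z_j)\|$ and $\nu_j=\nu(z_j)$. *Transition $j$* leads from $z_j$ to $z_{j+1}$ and takes at most $N+1$ iterations. It is either a linesearch step from $z_j$, possibly preceded by discarded automatic steps, or a sequence of at most $N$ automatic steps.

Fix $e\in(0,1]$. An automatic step is *small* if $\|s\|+\|d\|\le e$. The successive thresholds $\Delta_0\delta^i$ are summable, so the number of automatic steps that are not small is $\lesssim1/e$. Conditions A and B and the Lipschitz continuity of $g$ and $\nu$ give

$$\|g\|+\nu\lesssim e\quad\text{at both ends of a small step.} \tag{A.1}$$

A transition is *regular* if it is a linesearch step or consists of small steps.

**LEMMA A.1.** *For every regular transition $j$ there are uniformly bounded numbers $c_j,r_j,u_j\ge0$ such that*

$$c_j\lesssim f_j^R-f_{j+1}+e,\qquad f_{j+1}-f_j\lesssim c_j^{1/\omega}, \tag{A.2}$$

$$G_j^\tau+\nu_j^3+r_j^m+u_j^2\lesssim c_j, \tag{A.3}$$

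$$\nu_{j+1}\lesssim r_j+u_j,\qquad|G_{j+1}-G_j|\lesssim r_j^2+u_j, \tag{A.4}$$

$$r_j\lesssim\nu_j^\theta+e,\qquad u_j\lesssim G_j+e. \tag{A.5}$$

*Proof.* If the transition consists of small steps, take $c_j=r_j=u_j=e$ and use (A.1).

For a linesearch step we omit the subscripts. Since $Hd=-\nu d$, we have $|s^THd|\lesssim G\nu\rho\lesssim Q$. Also $|s^THs|+\|s\|^3\lesssim Q$ and $g^Td\le0$. Taylor's formula therefore gives, for $t\in(0,1]$,

$$f(z+t^2s+td)-f(z)\le-t^2Q+Ct^3(Q+\rho^3), \tag{A.6}$$

where $Q+\rho^3\lesssim Q^{3/m}$. Let $\alpha$ be the accepted step size. Either $\alpha=1$, or $\alpha/\sigma$ violates (2.1). As $f(z)\le f^R_j$, in both cases

$$\alpha\gtrsim\frac Q{Q+\rho^3}. \tag{A.7}$$

Set $c=\alpha^2Q$, $r=\alpha\rho$, and $u=\alpha^2G$. Then (A.5) is immediate. The first inequality in (A.2) follows from (2.1). The second follows from (A.6), because $\alpha^3Q^{3/m}\le c^{3/m}$.

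By (A.7), $\alpha\gtrsim Q^{1-3/m}$, and so $c\gtrsim Q^{3-6/m}\gtrsim G^\tau$. If $\nu>0$, then (A.7) and $Q\ge\frac12\nu\rho^2$ give $\alpha\gtrsim\nu/(\nu+\rho)\gtrsim\nu/\rho$. Thus $\nu\lesssim r$ in all cases, and $c\ge\frac12\nu r^2\gtrsim\nu^3$. Moreover $r^m\le\alpha^2\rho^m\lesssim c$ and $u^2\le\alpha^2G^2\lesssim c$. This proves (A.3).

The step has length $\lesssim r+u$, and its product with $H$ has norm $\lesssim\nu r+u$. Since $\nu\lesssim r$, the Lipschitz continuity of $H$ gives (A.4). ∎

We call an index $j\ge M+1$ *quiet* if the transitions $j-M-1,\dots,j+M$ exist and are regular, and

$$f^R_{j-M-1}-f^R_{j+M+1}\le e .$$

These nonnegative differences have sum over $j$ at most $(2M+2)\Lambda$. Each irregular transition affects at most $2M+2$ indices, and at most $2M+2$ indices are too close to an end of the run. Consequently,

$$\text{the number of indices that are not quiet is }\lesssim1/e. \tag{A.8}$$

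**LEMMA A.2.** *If $j$ is quiet, then $\nu_j\lesssim e^{1/p}$ and $G_j\lesssim e^{1/q}$. Moreover, some earlier recorded point has gradient norm $\lesssim e^{1/\tau}$.*

*Proof.* Let $F=f^R_{j+M+1}$. The reference values with indices $j-M-1,\dots,j+M+1$ lie in $[F,F+e]$.

Let $i$ be the largest index not exceeding $j$ such that $f_i\ge F$. Since $f_j^R\ge F$, this index exists and $a=j-i$ lies in $\{0,\dots,M\}$. Since $f^R_{i+M+1}\ge F$, there is an index $i'\in\{i+1,\dots,i+M+1\}$ with $f_{i'}\ge F$. The choice of $i$ implies that $i'>j$. Hence

$$0\le i'-1-j\le M-a .$$

We first proceed backward from $i'$, and we show that, for $0\le l\le i'-1-j$,

$$F-f_{i'-l}\lesssim e^{1/\omega^l},\qquad c_{i'-1-l}\lesssim e^{1/\omega^l}. \tag{A.9}$$

The first inequality holds for $l=0$. For any $l$, it implies the second one, because (A.2) gives $c_{i'-1-l}\lesssim F-f_{i'-l}+2e$. Then the other part of (A.2) gives $f_{i'-l}-f_{i'-1-l}\lesssim e^{1/\omega^{l+1}}$, which yields the first inequality for $l+1$.

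By (A.3) and (A.9), $G_{i'-1}\lesssim e^{1/\tau}$. Since $m\le4$, (A.3) and (A.4) give $|G_{h+1}-G_h|\lesssim c_h^{1/2}$ for $j\le h<i'-1$. Summing these inequalities, and using $\nu_j^3\lesssim c_j$, we obtain

$$\nu_j\lesssim e^{1/(3\omega^{M-a})},\qquad G_j\lesssim e^{1/\tau}+e^{1/(2\omega^{M-a})}. \tag{A.10}$$

We now proceed forward from $i$. From $f_i\ge F$ and (A.2) we get $c_{i-1}\lesssim e$. Hence

$$G_{i-1}\lesssim e^{1/\tau},\qquad r_{i-1}\lesssim e^{1/m},\qquad u_{i-1}\lesssim e^{1/2},$$

which proves the last assertion of the lemma. Put $\eta_l=e^{\theta^l/m}$. Since $2\le\tau\le m$, we have $e^{1/2}\le e^{1/\tau}\le\eta_0\le\eta_1\le\cdots\le1$. We claim that, for $0\le l\le a$,

$$\nu_{i+l}\lesssim\eta_l,\qquad G_{i+l}\lesssim e^{1/\tau}+\eta_l^2. \tag{A.11}$$

For $l=0$ this follows from (A.4). If it holds for some $l<a$, then (A.5) gives $r_{i+l}\lesssim\eta_{l+1}$ and $u_{i+l}\lesssim e^{1/\tau}+\eta_l^2$. By (A.4), it then holds for $l+1$.

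Both inductions have at most $M+1$ steps, so their constants depend only on $\Lambda$ and on the parameters. Taking the better of (A.10) and of (A.11) with $l=a$, we conclude that

$$\nu_j\lesssim e^{1/\min\{m\theta^{-a},\,3\omega^{M-a}\}}\le e^{1/p},$$

$$G_j\lesssim e^{1/\tau}+e^{1/\min\{\frac m2\theta^{-a},\,2\omega^{M-a}\}}\lesssim e^{1/q}.\qquad∎$$

**Proof of Theorem 2.1.** Every iterate is either recorded or the end of an automatic step. By (A.8) and the bound on the automatic steps that are not small, all but $O(1/e)$ iterates are recorded points with a quiet index or ends of small steps. By Lemma A.2 and (A.1), these iterates satisfy $\nu\lesssim e^{1/p}$ and $\|g\|\lesssim e^{1/q}$. For a sufficiently large constant $C_0$, the choices $e=(\varepsilon/C_0)^p$ and $e=(\varepsilon/C_0)^q$ give the bounds on $K_H$ and $K_g$.

Now take $e=(\varepsilon/C_0)^\tau$. By (A.8), within $O(1/e)$ transitions the algorithm either stops at a stationary point or reaches a quiet index. In the latter case, Lemma A.2 provides an earlier iterate with gradient norm below $\varepsilon$. Each transition takes at most $N+1$ iterations, and the bound on $T$ follows. ∎

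**Proof of the bounds in Remark 2.2.** Here $m=4$, and $\nu$ denotes the detected curvature. The identity $Hd=-\nu d$ is lost, but we still have $\rho^4\lesssim Q$ and $|s^THd|\lesssim G\rho\lesssim Q^{3/4}$. Hence (A.6) holds with $Q^{3/4}$ in place of $Q+\rho^3$. This gives $\alpha\gtrsim Q^{1/4}$, and therefore (A.2) and $G_j^3\lesssim c_j$ remain valid. So do (A.8) and the gradient estimate in (A.1).

The proofs of (A.9) and of $c_{i-1}\lesssim e$ use only (A.2). At a quiet index we thus have $G_j\lesssim e^{1/(3\omega^M)}$ and $G_{i-1}\lesssim e^{1/3}$. The counting argument in the proof of Theorem 2.1 now gives both bounds. ∎

**REFERENCES**

[1] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Complexity bounds for second-order optimality in unconstrained optimization*, J. Complexity, 28 (2012), pp. 93–108.

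[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization*, arXiv:1709.07180, 2017.

[4] C. Cartis, Ph. R. Sampaio, and Ph. L. Toint, *Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization*, Optimization, 64 (2015), pp. 1349–1361.

[5] F. E. Curtis and D. P. Robinson, *Exploiting negative curvature in deterministic and stochastic optimization*, Math. Program., 176 (2019), pp. 69–94.

[6] Y. H. Dai, *On the nonmonotone line search*, J. Optim. Theory Appl., 112 (2002), pp. 315–330.

[7] M. C. Ferris, S. Lucidi, and M. Roma, *Nonmonotone curvilinear line search methods for unconstrained optimization*, Comput. Optim. Appl., 6 (1996), pp. 117–136.

[8] S. Ghadimi and G. Lan, *Stochastic first- and zeroth-order methods for nonconvex stochastic programming*, SIAM J. Optim., 23 (2013), pp. 2341–2368.

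[9] G. N. Grapiglia and E. W. Sachs, *A generalized worst-case complexity analysis for non-monotone line searches*, arXiv:1911.06072, 2019.

[10] S. Gratton, C. W. Royer, and L. N. Vicente, *A decoupled first/second-order steps technique for nonconvex nonlinear unconstrained optimization with improved complexity bounds*, Math. Program., 179 (2020), pp. 195–222.

[11] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

[12] L. Grippo, F. Lampariello, and S. Lucidi, *A class of nonmonotone stabilization methods in unconstrained optimization*, Numer. Math., 59 (1991), pp. 779–805.

[13] S. Lucidi, F. Rochetich, and M. Roma, *Curvilinear stabilization techniques for truncated Newton methods in large scale unconstrained optimization*, SIAM J. Optim., 8 (1998), pp. 916–939.

[14] G. P. McCormick, *A modification of Armijo's step-size rule for negative curvature*, Math. Program., 13 (1977), pp. 111–115.

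[15] J. J. Moré and D. C. Sorensen, *On the use of directions of negative curvature in a modified Newton method*, Math. Program., 16 (1979), pp. 1–20.

[16] C. W. Royer and S. J. Wright, *Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization*, SIAM J. Optim., 28 (2018), pp. 1448–1477.
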